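\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Prescribing the Convergence of Arnoldi-OR and Arnoldi-FA Simultaneously
for Rational Functions with Denominator of Degree at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R=N/D$ be a rational function in lowest terms with $J=\deg D\ge 2$, and let
$n>\max\{\deg N,J\}$. We show that any $n-J+1$ linearly independent vectors in
$\C^n$ are the residuals, at steps $0,\ldots,n-J$, of the standard Arnoldi
approximation (Arnoldi-FA) to $R(A)b$, for some $b$ and some $n$ by $n$ matrix $A$
with any prescribed eigenvalues other than poles of $R$. Hence, over these steps,
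the residual curves of Arnoldi-FA and of the optimal method Arnoldi-OR can be
prescribed together: the second may be any positive nonincreasing curve, and the
first any curve that starts at the same value and afterwards lies above it. This
strengthens a theorem of Chen, Greenbaum, and Wellen, which prescribes the
Arnoldi-OR curve alone for $N=1$. It also shows that the identity linking the FOM
and GMRES residual norms has no counterpart when $J\ge2$. For $\deg N<J$ we give
two further constructions. One prescribes Ritz values, subject to explicit
conditions. The other, for $R$ with at least two distinct poles, keeps the
conditioning bounded while Arnoldi-OR converges geometrically and Arnoldi-FA
follows any curve above a geometric threshold.
\end{abstract}

\paragraph{2020 Mathematical subject classifications:} 65F10; 65F60; 15A29

\noindent{\bf Keywords:} rational functions, Arnoldi algorithm, prescribed
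convergence, Ritz values

\section{Introduction}
Consider the task of approximating $R(A)b$ from the Krylov space
$\KK_k(A,b):=\spn(b,Ab,\ldots,A^{k-1}b)$, where $A$ is an $n$ by $n$ matrix, $b$ is
an $n$-vector, and $R=N/D$ is a rational function with no pole at an eigenvalue
of $A$. Throughout the paper,
\[
N,D \mbox{ are coprime},\qquad J:=\deg D\ge1,\qquad L:=\deg N,\qquad n>\max\{J,L\}.
\]
After $k$ steps the Arnoldi algorithm has produced a matrix $Q_k$, whose
orthonormal columns span $\KK_k(A,b)$, and the upper Hessenberg matrix
$H_k=Q_k^*AQ_k$, whose eigenvalues are the Ritz values. We are concerned with two
approximations from this space,
\[
x_k^{FA}:=Q_kR(H_k)Q_k^*b,\qquad
x_k^{OR}:=\mathop{\rm argmin}_{x\in\KK_k(A,b)}\|N(A)b-D(A)x\|_2 .
\]
The first, Arnoldi-FA, is defined when no Ritz value is a pole. The second,
Arnoldi-OR, was introduced by Chen, Greenbaum, and Wellen \cite{CGW}. Both start
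from $x_0=0$, and we write $r_k^{FA}$ and $r_k^{OR}$ for their residuals
$N(A)b-D(A)x_k$. For $R(z)=1/z$ they are FOM and GMRES, and then
\cite{Brown,CullumG}
\begin{equation}
\|r_k^{FA}\|_2^{-2}=\|r_k^{OR}\|_2^{-2}-\|r_{k-1}^{OR}\|_2^{-2}, \label{peak}
\end{equation}
so that each convergence curve determines the other.

In \cite{GPS} it was shown that GMRES can follow any nonincreasing curve for a
matrix with any nonzero eigenvalues. Later work prescribed the Ritz values as
well \cite{DTM}, and treated restarted FOM \cite{Schweitzer}, block GMRES
\cite{KS}, and pairs of curves for GMRES and weighted GMRES \cite{MS}. The result
closest to ours is that of \cite[Section 5]{CGW}: if $N=1$, then any positive
nonincreasing sequence can be realized as $\|r_k^{OR}\|_2$, $k=0,\ldots,n-J$, with
any eigenvalues that are not poles.

It was suggested in \cite[Section 6]{CGW} that a relation like (\ref{peak}) might
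exist for rational functions of higher degree, and might yield bounds for
Arnoldi-FA. Several later results do compare Arnoldi-FA with optimal Krylov
approximations. For $R(z)=1/z$, Chen and Meurant \cite{CM} deduced from
(\ref{peak}) that $\min_{j\le k}\|r_j^{FA}\|_2\le\sqrt{k+1}\,\|r_k^{OR}\|_2$. They
also reported knowing no example, for any function, in which Arnoldi-FA fails to
follow the overall trend of the best approximation. For Hermitian $A$,
near-optimality is known for rational functions with real poles outside the
spectral interval \cite{Amsel} and, if $A$ is positive definite, for Stieltjes
functions; see \cite{CP} and its references.

Here we prove that, for every numerator and every $J\ge2$, the eigenvalues, the
Arnoldi-OR curve, and the Arnoldi-FA curve can be prescribed at the same time over
steps $0,\ldots,n-J$. Section~\ref{sec:poly} translates the problem into one about
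inner products of polynomials. Section~\ref{sec:vectors} contains the main
construction, which prescribes the Arnoldi-FA residual \emph{vectors}. In
Section~\ref{sec:curves} we deduce the statement about the two curves and show
that its range of steps cannot be enlarged for arbitrary eigenvalues. The
remaining constructions assume $L<J$. Section~\ref{sec:ritz} prescribes the
Arnoldi-OR curve together with Ritz values, under a genericity condition on the
first $J-1$ steps and a condition on stagnation. Section~\ref{sec:bounded} shows
that if $R$ has at least two distinct poles, the two methods can behave very
differently even when the conditioning is bounded. Exact arithmetic is assumed.

\section{Residuals as Polynomials}\label{sec:poly}
Let $\PP_m$ be the space of polynomials of degree at most $m$, with
$\PP_{-1}=\{0\}$. Dividing $N$ and $D$ by the same constant only rescales the
residuals, so we take $D$ monic. Write
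\[
N=DS+N_0,\qquad N_0\in\PP_{J-1}.
\]
Given eigenvalues $\lambda_1,\ldots,\lambda_n$, repetitions allowed, set
$\chi(z):=\prod_j(z-\lambda_j)$. Inner products are linear in the first argument.

If $\pi$ is monic of degree $m\ge1$ and coprime to $D$, let $a_\pi\in\PP_{m-1}$ be
the Hermite interpolant of $R$ at the zeros of $\pi$. It is the unique element of
$\PP_{m-1}$ for which $\pi$ divides $N-Da_\pi$. If $g$ is coprime to $D$, let $s_g$
be the unique solution in $\PP_{J-1}$ of $gs_g\equiv N \pmod D$. By Cramer's rule,
$a_\pi$ and $s_g$ are continuous rational functions of the coefficients of $\pi$
and $g$. We have $s_{cg}=s_g/c$ for $c\neq0$, and
\begin{equation}
a_\pi=(S\bmod\pi)+\frac{N_0-\pi s_\pi}{D}, \label{api}
\end{equation}
since the right-hand side lies in $\PP_{m-1}$ and has the required divisibility
property.

Suppose $b$ is cyclic for $A$, that is, $\KK_n(A,b)=\C^n$. Then
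$(p,q):=\langle p(A)b,q(A)b\rangle$ is an inner product on $\PP_{n-1}$. Let
$\pi_0,\ldots,\pi_{n-1}$ be its monic orthogonal polynomials. It is standard
(see, e.g., \cite{Saad}) that
\begin{equation}
\det(zI-H_k)=\pi_k(z),\qquad x_k^{FA}=a_{\pi_k}(A)b,\qquad 1\le k\le n-1, \label{standard}
\end{equation}
the second identity holding whenever $\pi_k$ is coprime to $D$. Indeed,
$Q_k^*p(A)b=p(H_k)Q_k^*b$ for $p\in\PP_k$. The first identity follows from this
and the Cayley--Hamilton theorem, and the second from $R(H_k)=a_{\pi_k}(H_k)$.

The inner product places no restriction on the eigenvalues. This is the companion
matrix idea of \cite{GPS}, which is also used in \cite{DTM,CGW}.

\begin{lemma}\label{lem:realize}
For every linear isomorphism $\Phi:\PP_{n-1}\to\C^n$ there are a matrix $A$ with
characteristic polynomial $\chi$ and a cyclic vector $b$ such that
$p(A)b=\Phi(p\bmod\chi)$ for all polynomials $p$.
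\end{lemma}

\begin{proof}
Set $b=\Phi(1)$ and $A\Phi(p)=\Phi(zp\bmod\chi)$. In the basis $\Phi(z^j)$,
$0\le j<n$, this is the companion matrix of $\chi$.
\end{proof}

We will need to keep the degrees of the interpolants from dropping. Call a monic
$\pi$ of degree $m\geq1$ \emph{regular} if it is coprime to $D$ and
$\deg a_\pi=m-1$. Call a polynomial $g$ \emph{admissible} if it is coprime to $D$
and $\deg s_g=J-1$. Both are open conditions on the coefficients.

\begin{lemma}\label{lem:regular}
Let $J\ge2$.
\begin{enumerate}
\item[(i)] Regular polynomials of every degree $m\ge1$ exist. One of degree $J-1$
can be chosen admissible, and it is then not a scalar multiple of $N_0$.
\item[(ii)] If $\pi$ is monic of degree $m$ and $g\in\PP_{m-1}$ is admissible, then
$\pi+\tau g$ is regular for all but finitely many $\tau\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $R$ is not a polynomial, there is a $\theta$ with $D(\theta)\ne0$ and
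$R^{(m-1)}(\theta)\ne0$. Then $(z-\theta)^m$ is regular. If $w$ has degree $J-1$
and is coprime to $D$, then $g=s_w$ is coprime to $D$ and $s_g=w$, so $g$ is
admissible. Admissibility is the nonvanishing of a polynomial in the coefficients,
so the admissible elements are dense in $\PP_{J-1}$. They are also invariant under
nonzero scaling, so one of them is monic of degree $J-1$ and regular. Finally,
$s_{N_0}=1$, so no multiple of $N_0$ by a scalar is admissible.

(ii) As $g$ has no zero in common with $D$, the polynomial $\pi+\tau g$ is coprime
to $D$ for all but finitely many $\tau$. By (\ref{api}), the coefficient of
$z^{m-1}$ in $a_{\pi+\tau g}$ is $u(\tau)-v(\tau)$, where $u$ is a polynomial in
$\tau$ and $v(\tau)$ is the coefficient of $z^{J-1}$ in $s_{\pi+\tau g}$. As
$\tau\to\infty$,
\[
\tau s_{\pi+\tau g}=s_{g+\pi/\tau}\longrightarrow s_g ,
\]
so $\tau v(\tau)$ has a finite nonzero limit. Hence the rational function $v$ is
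not a polynomial, and $u-v$ has finitely many zeros.
\end{proof}

\section{Constructing a problem with given Arnoldi-FA residual vectors and
eigenvalues}\label{sec:vectors}

The residuals of FOM are mutually orthogonal, and this is the source of
(\ref{peak}). For $J\ge2$, any linearly independent vectors can occur.

\begin{theorem}\label{thm:vectors}
Let $J\ge2$, $n>\max\{J,L\}$, and let $\lambda_1,\ldots,\lambda_n\in\C$ satisfy
$D(\lambda_j)\ne0$. For any linearly independent $r_0,\ldots,r_{n-J}\in\C^n$ there
are a matrix $A$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and a cyclic vector
$b$ such that Arnoldi-FA is defined at steps $0,\ldots,n-J$ and
\[
r_k^{FA}=r_k,\qquad k=0,\ldots,n-J .
\]
For these $k$, the residual $r_k^{OR}$ is the point of least norm in the affine
hull of $r_0,\ldots,r_k$.
\end{theorem}

The construction exploits a delay. The Ritz values at step $k$ are determined by
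the inner product on $\PP_k$, whereas $Da_{\pi_k}$ has degree $k+J-1>k$ when
$\pi_k$ is regular. So this polynomial is known before we have to say which vector
it represents.

\begin{proof}
Put $K:=n-J$, $\ell:=\max\{0,L-J+1\}$, and $t_k:=r_0-r_k$. Then $\ell\le K$ and
$S\in\PP_{\ell-1}$. For a parameter $\alpha\in\C^\ell$ let
\[
y:=r_0-\sum_{k=1}^{\ell}\alpha_kt_k .
\]
The vectors $y,t_1,\ldots,t_K$ are linearly independent for every $\alpha$.

A \emph{stage $k$}, where $0\le k\le K$, consists of an inner product on
$\PP_{k+J-1}$, with monic orthogonal polynomials $\pi_j$, and a polynomial
$g_k\in\PP_{k+J-1}$, such that, writing $a_j:=a_{\pi_j}$,
\begin{enumerate}
\item[(a)] $\pi_1,\ldots,\pi_{k+J-1}$ are regular;
\item[(b)] $N_0,Da_1,\ldots,Da_k$ have the same Gram matrix as $y,t_1,\ldots,t_k$;
\item[(c)] $g_k$ is admissible and orthogonal to $N_0,Da_1,\ldots,Da_k$.
\end{enumerate}
We will find an $\alpha$ and a stage $K$ for which
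\begin{equation}
S=\sum_{k=1}^{\ell}\alpha_ka_k . \label{consistent}
\end{equation}

\medskip\noindent\emph{Step 1: stage $0$.}
Let $\pi_0=1$. By Lemma~\ref{lem:regular}(i), fix regular $\pi_1,\ldots,\pi_{J-1}$
with $\deg\pi_j=j$ and with $g:=\pi_{J-1}$ admissible. For $\epsilon\ge0$, declare
these $J$ polynomials orthogonal, with $(\pi_j,\pi_j)=c$ for $j\le J-2$ and
$(g,g)=c\epsilon$. Since $N_0$ is not a multiple of $g$, there is a unique $c>0$
with $(N_0,N_0)=\|y\|_2^2$, and $c$ is continuous in $(\alpha,\epsilon)$, including
at $\epsilon=0$. Set
\[
g_0:=g-\frac{(g,N_0)}{(N_0,N_0)}\,N_0 .
\]
At $\epsilon=0$ we have $g_0=g$. For small $\epsilon>0$ the form is positive
definite and $g_0$ is admissible, so we have a stage $0$.

\medskip\noindent\emph{Step 2: from stage $k-1$ to stage $k$.}
Let $m:=k+J-1$. Because $J\ge2$ we have $k\le m-1$, so $\pi_k$ is already known
and regular, and $Da_k$ has degree exactly $m$. Let
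$\beta_0y+\sum_{i=1}^{k-1}\beta_it_i$ be the orthogonal projection of $t_k$ onto
$\spn(y,t_1,\ldots,t_{k-1})$, and let $\sigma>0$ be the distance from $t_k$ to that
space. The polynomial
\[
w:=Da_k-\beta_0N_0-\sum_{i=1}^{k-1}\beta_iDa_i
\]
has degree $m$. Write $\nu:=(g_{k-1},g_{k-1})$. For a number $\tau_k$ with
\begin{equation}
|\tau_k|^2\nu<\sigma^2, \label{taubound}
\end{equation}
put $u:=w-\tau_kg_{k-1}$ and extend the inner product from $\PP_{m-1}$ to $\PP_m$
by requiring $u\perp\PP_{m-1}$ and $(u,u)=\sigma^2-|\tau_k|^2\nu$. The new monic
orthogonal polynomial, and our choice of $g_k$, are
\begin{equation}
\pi_m=\frac{w-\tau_kg_{k-1}}{\mathrm{lc}(w)},\qquad
g_k:=g_{k-1}-\frac{\bar\tau_k\nu}{\sigma^2}\,w, \label{update}
\end{equation}
where $\mathrm{lc}$ denotes the leading coefficient.

Now $w=u+\tau_kg_{k-1}$ is orthogonal to $N_0,Da_1,\ldots,Da_{k-1}$, and
$(w,w)=\sigma^2$. This gives (b). Since $(g_{k-1},w)=\bar\tau_k\nu$, the polynomial
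$g_k$ is orthogonal to $w$ as well as to $N_0,Da_1,\ldots,Da_{k-1}$, and hence to
$Da_k$. It is admissible for small $\tau_k$, which gives (c). By
Lemma~\ref{lem:regular}(ii), (a) holds for all but finitely many $\tau_k$. Thus
every stage $k-1$ extends to a stage $k$, leaving $\pi_1,\ldots,\pi_{m-1}$
unchanged.

\medskip\noindent\emph{Step 3: choosing $\alpha$.}
The polynomials $a_1,\ldots,a_{J-1}$ have degrees $0,\ldots,J-2$ and do not depend
on $\alpha$ or $\epsilon$. If $\ell\le J-1$, which covers all cases with $L\le J$,
we simply define $\alpha$ by (\ref{consistent}).

Suppose $\ell\ge J$. Then $a_J,\ldots,a_\ell$ depend on $\alpha$, and we use a
fixed point argument. Let $k_*:=\ell-J+1$, the stage at which $\pi_\ell$ is created.
The polynomial $(gs_g-N_0)/D$ lies in $\PP_{J-2}$, so we may define
$\alpha^*\in\C^\ell$ by
\[
\frac{gs_g-N_0}{D}=\sum_{k=1}^{J-1}\alpha_k^*a_k,\qquad
\alpha_k^*=0\quad(J\le k<\ell),\qquad \alpha_\ell^*=1 .
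\]
First run the formulas of Steps 1 and 2 with $\epsilon=0$, taking (\ref{update}) as
the definition of $\pi_m$. At every step $\nu=0$ and $g_k=g$, so (\ref{taubound})
holds for all $\tau_k$. By Lemma~\ref{lem:regular}(ii), we can choose
$\tau_1,\ldots,\tau_{k_*-1}$ in turn so that $\pi_J,\ldots,\pi_{\ell-1}$ are regular
when $\alpha=\alpha^*$. With these numbers fixed, the same polynomials are regular
and depend continuously on $\alpha$ in some closed ball $B$ centered at $\alpha^*$.

The polynomial $w$ of step $k_*$ is continuous on $B$ and independent of
$\tau_{k_*}$, and $\pi_\ell$ is a scalar multiple of $g-w/\tau_{k_*}$. Let
$\tau_{k_*}\to\infty$. Uniformly on $B$, the polynomial $\pi_\ell$ is eventually
coprime to $D$, and $\pi_\ell s_{\pi_\ell}\to gs_g$. Since $\deg S=\ell-1$, formula
(\ref{api}) gives
\[
a_\ell\longrightarrow S-\sum_{k=1}^{J-1}\alpha_k^*a_k\qquad\mbox{uniformly on }B .
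\]
The limit has degree $\ell-1$. So for large $\tau_{k_*}$ the polynomial $\pi_\ell$ is
regular throughout $B$, and $a_1,\ldots,a_\ell$ is a basis of $\PP_{\ell-1}$.
Moreover, the coordinate vector $F(\alpha)$ of $S$ in this basis tends to
$\alpha^*$ uniformly on $B$. Fix $\tau_{k_*}$ so large that $F$ maps $B$ into its
interior.

With $\tau_1,\ldots,\tau_{k_*}$ fixed, all the quantities constructed are continuous
in $(\alpha,\epsilon)$ near the compact set $B\times\{0\}$. Regularity,
admissibility, (\ref{taubound}), and $F(\alpha)\in\operatorname{int}B$ are open
conditions. They therefore hold on all of $B$ for some $\epsilon>0$. For this
$\epsilon$ the forms are positive definite, so each $\alpha\in B$ yields a stage
$k_*$. By Brouwer's theorem, $F(\alpha)=\alpha$ for some $\alpha\in B$, and this is
(\ref{consistent}).

\medskip\noindent\emph{Step 4: the matrix.}
With $\alpha$ chosen, use Step 2 to continue to stage $K$. This preserves
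(\ref{consistent}) and gives an inner product on $\PP_{n-1}$. By (b) there is a
linear isometry $\Phi:\PP_{n-1}\to\C^n$ with $\Phi(N_0)=y$ and $\Phi(Da_k)=t_k$ for
$1\le k\le K$. Take $A$ and $b$ from Lemma~\ref{lem:realize}. By
(\ref{consistent}) and (\ref{standard}),
\[
N(A)b=\Phi(N_0+DS)=y+\sum_{k=1}^\ell\alpha_kt_k=r_0,\qquad
D(A)x_k^{FA}=\Phi(Da_k)=t_k .
\]
Hence $r_k^{FA}=r_k$. The independent vectors $t_1,\ldots,t_k$ lie in the
$k$-dimensional space $D(A)\KK_k(A,b)$, so they span it. The residuals available at
step $k$ thus form the set $r_0+\spn(t_1,\ldots,t_k)$, which is the affine hull of
$r_0,\ldots,r_k$.
\end{proof}

If $N$, $D$, $\chi$, and the vectors $r_k$ are real, every choice above can be made
real, and then $A$ and $b$ are real.

\section{Constructing a problem with two given convergence curves}
\label{sec:curves}

\begin{theorem}\label{thm:curves}
Let $J\ge2$, $n>\max\{J,L\}$, and let $\lambda_1,\ldots,\lambda_n\in\C$ satisfy
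$D(\lambda_j)\ne0$. For real numbers $\varphi(k)$ and $f(k)$, $k=0,\ldots,n-J$, the
following are equivalent.
\begin{enumerate}
\item[(i)] We have $f(0)=\varphi(0)\ge\varphi(1)\ge\cdots\ge\varphi(n-J)>0$, and
for $k\ge1$ we have $f(k)\ge\varphi(k)$, with strict inequality if
$\varphi(k)=\varphi(k-1)$.
\item[(ii)] There are a matrix $A$ with eigenvalues $\lambda_1,\ldots,\lambda_n$
and a vector $b$ for which $r_0^{FA},\ldots,r_{n-J}^{FA}$ are defined and linearly
independent, and
\[
\|r_k^{OR}\|_2=\varphi(k),\qquad \|r_k^{FA}\|_2=f(k),\qquad k=0,\ldots,n-J .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Let $K=n-J$, let $v_1,\ldots,v_n$ be an orthonormal basis of $\C^n$,
and put
\[
\psi(k):=\sqrt{\varphi(k-1)^2-\varphi(k)^2},\qquad
\delta(k):=\sqrt{f(k)^2-\varphi(k)^2}.
\]
As in \cite{GPS}, we use the numbers $\psi(k)$ as coordinates of the initial
residual. Define
\[
\hat r_k:=\sum_{j=k+1}^{K}\psi(j)v_j+\varphi(K)v_{K+1},\qquad
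r_0:=\hat r_0,\qquad r_k:=\hat r_k-\delta(k)v_k\quad(k\ge1).
\]
Then $\|\hat r_k\|_2=\varphi(k)$, $\|r_k\|_2=f(k)$, and
\[
r_0-r_k=\sum_{j<k}\psi(j)v_j+(\psi(k)+\delta(k))v_k .
\]
By (i), $\psi(k)+\delta(k)>0$ and $\varphi(K)>0$. So $r_0,\ldots,r_K$ are linearly
independent, and the affine hull of $r_0,\ldots,r_k$ is
$r_0+\spn(v_1,\ldots,v_k)$. Its point of least norm is $\hat r_k$, and
Theorem~\ref{thm:vectors} gives (ii).

Assume (ii). As in Step 4 above, $r_k^{OR}$ is the unique point of least norm in
the affine hull of $r_0^{FA},\ldots,r_k^{FA}$. This hull does not contain $0$, which
gives everything in (i) except the strictness. If $f(k)=\varphi(k)=\varphi(k-1)$,
uniqueness gives $r_k^{FA}=r_k^{OR}=r_{k-1}^{OR}$. Then $r_k^{FA}$ is a combination
of the earlier Arnoldi-FA residuals, a contradiction.
\end{proof}

The strictness in (i) cannot be dropped in general, even if dependent residuals are
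allowed. Indeed, $f(1)=\varphi(1)=\varphi(0)$ forces $x_1^{FA}=0$, which is
impossible when $N=1$.

For a small example, take $R(z)=z^{-2}$, $n=3$, $b=e_1$, $Ae_1=e_1+e_2$, and
$Ae_2=(M-1)e_1-e_2+e_3$ with $M>1$. The last column of $A$ can be used to assign
any nonzero eigenvalues. Here $H_1=1$ and $A^2b=Me_1+e_3$, so
$\|r_1^{OR}\|_2=(1+M^2)^{-1/2}$ while $\|r_1^{FA}\|_2>M-1$. For large $M$,
Arnoldi-FA has a high peak at a step where Arnoldi-OR makes great progress. For
linear systems, (\ref{peak}) forbids this.

Beyond step $n-J$ the eigenvalues begin to matter. For Arnoldi-OR alone, all they
determine is the step of termination.

\begin{proposition}\label{prop:full}
Let $J\ge1$, $n>\max\{J,L\}$, let $\chi$ be coprime to $D$, and put
$d:=1+\deg a_\chi$. Then $n-J<d\le n$. The Arnoldi-OR curves of problems with
characteristic polynomial $\chi$ and cyclic $b$ are exactly the sequences
$\varphi(0)\ge\cdots\ge\varphi(d-1)>\varphi(d)=0$.
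\end{proposition}

\begin{proof}
The polynomial $N-Da_\chi$ is a nonzero multiple of $\chi$, and $L<n$. Hence
$a_\chi\ne0$ and $J+d-1\ge n$. For cyclic $b$, the vector $R(A)b=a_\chi(A)b$ lies in
$\KK_d(A,b)$ but not in $\KK_{d-1}(A,b)$, so every curve has the stated form.

Conversely, define $\psi(1),\ldots,\psi(d)$ as before, so that $\psi(d)>0$. Let
$w_j=z^{j-1}$ for $1\le j\le n$, $j\ne d$, and define $w_d$ by
$a_\chi=\sum_{j\le d}\psi(j)w_j$. Then $\deg w_j=j-1$ for all $j$, and the
remainders $Dw_j\bmod\chi$ form a basis of $\PP_{n-1}$. Apply
Lemma~\ref{lem:realize} to the map sending them to orthonormal vectors $v_j$. We get
$D(A)\KK_k(A,b)=\spn(v_1,\ldots,v_k)$ and $N(A)b=\sum_{j\le d}\psi(j)v_j$, so
$\|r_k^{OR}\|_2=\varphi(k)$.
\end{proof}

The case $d=n-J+1$ occurs for every $R$ and $n$. The polynomial
$\chi=z^{n-J}D-N$ is monic and coprime to $D$, and any $A$ with this characteristic
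polynomial satisfies $R(A)=A^{n-J}$. Thus $r_{n-J+1}^{OR}=0$ for every $b$, and
neither Theorem~\ref{thm:vectors} nor Theorem~\ref{thm:curves} extends to step
$n-J+1$ for arbitrary eigenvalues.

\section{Constructing a problem with given Ritz values}\label{sec:ritz}
In place of the Arnoldi-FA residuals, one may prescribe the points at which
Arnoldi-FA interpolates $R$.

\begin{theorem}\label{thm:ritz}
Let $L<J<n$, and let $\lambda_1,\ldots,\lambda_n$ satisfy $D(\lambda_j)\ne0$. For
$1\le m\le n-1$ let $\pi_m$ be monic of degree $m$. Assume that
$W:=\spn(\pi_1,\ldots,\pi_{J-1})$ contains neither $N$ nor any nonzero remainder
$\pi_m\bmod D$ with $m\ge J$. Let $\varphi(0)\ge\cdots\ge\varphi(n-J)>0$, with
\[
\varphi(k)=\varphi(k-1)\quad\mbox{if and only if}\quad D\mbox{ divides }\pi_{k+J-1}.
\]
Then there are $A$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and $b$ such that
$\det(zI-H_m)=\pi_m(z)$ for $1\le m\le n-1$ and $\|r_k^{OR}\|_2=\varphi(k)$ for
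$0\le k\le n-J$.
\end{theorem}

\begin{proof}
Let $\pi_0=1$ and $\mathcal I:=\{0\}\cup\{m: J\le m\le n-1,\ D\nmid\pi_m\}$. Let
$\mu$ be the linear functional on polynomials that vanishes on $W$ and on multiples
of $D$ and has $\mu(1)=1$. By hypothesis, $\mu(N)\ne0$ and $\mu(\pi_m)\ne0$ for
$m\in\mathcal I$. Declare the $\pi_m$ orthogonal, with $(\pi_m,\pi_m)$ equal to
$1/\xi_m$ for $m\in\mathcal I$, to $\epsilon$ for $1\le m<J$, and to $1$ otherwise.
For any positive $\xi_m$ and $\epsilon$, Lemma~\ref{lem:realize}, applied to an
isometry, gives the required eigenvalues and Ritz values.

The residuals available at step $k$ correspond to the polynomials
$\sum_{m<k+J}c_m\pi_m$ that are congruent to $N$ modulo $D$. If $D\mid\pi_m$, then
$c_m=0$ at the minimum. So Arnoldi-OR stagnates at the required steps, and
\[
\|r_k^{OR}\|_2^2=\min\Bigl(\sum_{m\in\mathcal I,\ m<k+J}\frac{|c_m|^2}{\xi_m}
+\epsilon\sum_{j=1}^{J-1}|c_j|^2\Bigr).
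\]
Here the $c_m$ in the first sum are subject only to $\sum c_m\mu(\pi_m)=\mu(N)$, and
$c_1,\ldots,c_{J-1}$ are affine functions of them. The quadratic part of this
problem is positive definite even at $\epsilon=0$. The minimum is therefore a smooth
function of $(\xi,\epsilon)$ near $\epsilon=0$, and at $\epsilon=0$ it equals
\[
|\mu(N)|^2\Bigl(\sum_{m\in\mathcal I,\ m<k+J}\xi_m|\mu(\pi_m)|^2\Bigr)^{-1}.
\]
Set the minimum equal to $\varphi(k)^2$ for $k=0$ and for each step where $\varphi$
decreases. This gives as many equations as unknowns $\xi_m$. At $\epsilon=0$ they
have a positive solution, and their Jacobian in $\xi$ is triangular and nonsingular.
The implicit function theorem gives a positive solution for small $\epsilon>0$.
\end{proof}

For $J=1$ we have $W=\{0\}$ and recover the result of \cite{DTM}. For larger $J$,
the hypothesis on $W$ does not restrict the Ritz values from step $J$ on. Given any
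$\pi_J,\ldots,\pi_{n-1}$, choose a functional $\mu$ on $\PP_{J-1}$ with $\mu(1)=1$
that is nonzero on $N$ and on the finitely many nonzero remainders. Then take
$\pi_j=z^j-\mu(z^j)$ for $1\le j<J$.

\section{Constructing a problem with bounded conditioning}\label{sec:bounded}
Theorem~\ref{thm:curves} gives no bound on the condition number of $D(A)$. When $R$
has two distinct poles, the Arnoldi-FA curve can still be prescribed under such a
bound, provided that it stays above a geometric sequence. We write
$\|r_k^{FA}\|_2=\infty$ if Arnoldi-FA is undefined at step $k$.

\begin{theorem}\label{thm:bounded}
Suppose that $L<J$ and that $R$ has at least two distinct poles. Let
$\Lambda\subset\C$ be a nonempty compact set containing no pole, and let $0<\rho<1$.
There is a constant $C$, depending only on $N$, $D$, $\Lambda$, and $\rho$, with the
following property. For any $n>J$, any $\lambda_1,\ldots,\lambda_n\in\Lambda$, and
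any $f(k)\in[C\rho^k,\infty]$, $1\le k<n$, there are a matrix $A$ with these
eigenvalues and a unit vector $b$ such that
\[
\|A\|_2\le C,\qquad \|D(A)^{-1}\|_2\le C,\qquad \|N(A)b\|_2\ge 1/C,
\]
and
\[
\|r_k^{OR}\|_2\le C\rho^k,\qquad \|r_k^{FA}\|_2=f(k),\qquad k=1,\ldots,n-1 .
\]
\end{theorem}

\begin{proof}
All bounds and implied constants below depend only on $N$, $D$, $\Lambda$, and
$\rho$. Let $\gamma_1\ne\gamma_2$ be poles, let $\delta$ be the distance from
$\Lambda$ to the set of poles, and put $h:=\rho\delta/2$. Fix $\eta>0$ smaller than
half the distance between any two distinct poles. Number the unit vectors
$e_0,\ldots,e_{n-1}$. Let $Z$ be lower bidiagonal, with diagonal
$\lambda_1,\ldots,\lambda_n$ and all subdiagonal entries equal to $h$. Then
$\|(Z-\gamma I)^{-1}\|_2\le2/\delta$ at each pole $\gamma$, and
\[
\omega_j(Z)e_0=e_j,\qquad\mbox{where }\omega_j(z):=h^{-j}\prod_{i=1}^j(z-\lambda_i).
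\]

\medskip\noindent\emph{A family of matrices.}
For $1\le j<n$ take a parameter $\theta_j$, lying in $\gamma_1+[0,\eta]$ for odd $j$
and in $\gamma_2+[0,\eta]$ for even $j$. Put $p_0=1$ and
\begin{align*}
p_j&:=\omega_j-c_j\omega_{j-1}, & c_j&:=\frac{\theta_j-\lambda_j}{h} && (j\mbox{ odd}),\\
p_j&:=\omega_j-c_jp_{j-1}, &
c_j&:=\frac{(\theta_j-\lambda_{j-1})(\theta_j-\lambda_j)}{h(\theta_j-\theta_{j-1})}
&& (j\mbox{ even}).
\end{align*}
The $c_j$ are bounded. For odd $j$ we have $p_j=h^{-1}(z-\theta_j)\omega_{j-1}$, and
for even $j$ we have $p_j=h^{-2}w_j\omega_{j-2}$, where
\[
w_j(z):=(z-\lambda_{j-1})(z-\lambda_j)-hc_j(z-\theta_{j-1}).
\]
In both cases $p_j(\theta_j)=0$.

Let $T$ be the unit upper triangular matrix with columns $p_j(Z)e_0$. Then
$T=(I-E_1)(I-E_2)$, where $E_1$ and $E_2$ are the sums of $c_je_{j-1}e_j^T$ over odd
and over even $j\geq1$, respectively. Since $E_i^2=0$ and
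$\|E_i\|_2\le\max_j|c_j|$, both $T$ and $T^{-1}$ are bounded. Set $A:=T^{-1}ZT$ and
$b:=e_0$. The bounds on $A$ and $D(A)^{-1}$ follow from those for $Z$. The lower bound
on $N(A)b=T^{-1}N(Z)e_0$ holds because $e_L^TN(Z)e_0=\mathrm{lc}(N)h^L$. Also
$p_j(A)b=e_j$, so $\pi_j=h^jp_j$, and $\theta_j$ is a Ritz value at step $j$.

\medskip\noindent\emph{The Arnoldi-OR curve.}
Newton's interpolation formula gives
\[
R(Z)e_0=\sum_{j=0}^{n-1}h^jR[\lambda_1,\ldots,\lambda_{j+1}]\,e_j .
\]
Write each divided difference as a Cauchy integral over a fixed contour at distance
at least $\delta/2$ from $\Lambda$, consisting of a large circle and small circles
about the poles. This shows that the coefficient of $e_j$ is $O(\rho^j)$. Applying
$T^{-1}$ to the first $k$ terms gives an element of $\KK_k(A,b)$ within $O(\rho^k)$
of $R(A)b$. Hence $\|r_k^{OR}\|_2=O(\rho^k)$ for all values of the parameters.

\medskip\noindent\emph{The Arnoldi-FA curve.}
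We shorten the parameter segments so that $\|r_j^{FA}\|_2$ is small at the far end
of the $j$th one. Let $j$ be even, and first take $\theta_{j-1}=\gamma_1$. Then
$w_j(\gamma_1)\ne0$. At any other pole $\gamma$, we have $w_j(\gamma)=0$ for only
finitely many $\theta_j$, since $c_j$ is a nonconstant rational function of
$\theta_j$. So $\max_{\theta_j}\min_\gamma|w_j(\gamma)|$ is a positive continuous
function of $(\lambda_{j-1},\lambda_j)\in\Lambda^2$, and it is at least some constant
$2\mu>0$. Let $\gamma_2+\eta_j$ be a maximizing $\theta_j$. By uniform continuity
there is a constant $\eta'\in(0,\eta]$ such that $\min_\gamma|w_j(\gamma)|\ge\mu$
whenever $\theta_j=\gamma_2+\eta_j$ and $\theta_{j-1}\in\gamma_1+[0,\eta']$. We now
restrict the parameters to the box
\[
\theta_j\in\gamma_1+[0,\eta']\quad(j\mbox{ odd}),\qquad
\theta_j\in\gamma_2+[0,\eta_j]\quad(j\mbox{ even}).
\]

On the face where $\theta_j$ is a pole, $\|r_j^{FA}\|_2=\infty$. On the opposite
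face, the factor $z-\theta_j$ or $w_j(z)$ of $p_j$ is bounded away from zero on
disjoint disks of a fixed radius, at most $\delta/2$, about the poles. Thus
$N/p_j=O(\rho^j)$ on these disks. The polynomial $s_{p_j}$ interpolates $N/p_j$ at
the zeros of $D$, so its coefficients are $O(\rho^j)$ by Hermite's integral formula.
By (\ref{api}) with $S=0$, we have $r_j^{FA}=s_{p_j}(A)e_j$. For $C$ large enough, it
follows that $\|r_j^{FA}\|_2\le C\rho^j\le f(j)$ on this face.

Each $\|r_j^{FA}\|_2$ is a continuous map from the box to $[0,\infty]$. This needs
checking only at a point where $\pi_j$ and $D$ have a common zero. If $r_j^{FA}$
stayed bounded along a sequence tending to such a point, so would $a_{\pi_j}$. A
limit $a$ of a subsequence would then satisfy $\pi_j\mid N-Da$, contradicting the
coprimality of $N$ and $D$.

The continuous function $\arctan\|r_j^{FA}\|_2-\arctan f(j)$ is therefore
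nonnegative on one face of the box in the $j$th direction and nonpositive on the
opposite face. The Poincar\'e--Miranda theorem \cite{Kulpa} states that continuous
functions with this property, one for each coordinate, have a common zero in the
box. At that point $\|r_j^{FA}\|_2=f(j)$ for all $j$.
\end{proof}

Since $D(A)$ and $D(A)^{-1}$ are bounded here, the $2$-norms of the errors agree with
those of the residuals up to constant factors. In particular, Arnoldi-FA can diverge
at any rate, or be undefined at every step from $1$ to $n-1$, while Arnoldi-OR
converges geometrically with constants independent of $n$.

\section{Further Remarks}
The theorem of \cite{CGW} says that eigenvalues do not determine the convergence of
Arnoldi-OR. We have shown that, for $J\ge2$, the eigenvalues and the Arnoldi-OR
residual norms at steps $0,\ldots,n-J$ together give no upper bound on the Arnoldi-FA
residual norm at any of the steps $1,\ldots,n-J$. A generalization of (\ref{peak})
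must therefore involve further information about $A$ and $b$. For $L<J$ and at least
two distinct poles, Theorem~\ref{thm:bounded} shows that the bound of \cite{CM} does
not carry over even with a constant depending on $\|A\|_2$ and $\|D(A)^{-1}\|_2$.

Our matrices are in general nonnormal, so these results are consistent with the
Hermitian bounds of \cite{Amsel,CP}. We have not determined which pairs of curves
occur for normal matrices, nor which Arnoldi-FA residual norms can accompany a given
Arnoldi-OR curve at steps $n-J+1,\ldots,n-1$.

\end{document}
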